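# Which stationary points does MultiLRSGA find? A determinant law

Claude

*Autonomous unpublished manuscript*

**Abstract.** MultiLRSGA is a secant method designed to compute stable Nash equilibria of differentiable games. We ask which stationary points it actually converges to. For linear convergence along a direction, and under a mild assumption on the game, we give a complete answer. For every correction weight $\tau>0$ and all small stepsizes, a nondegenerate stationary point is reached in this way from a positive-measure set of initial points and matrices if and only if the game Hessian has positive determinant and its symmetric part has a positive eigenvalue. In potential games, every nondegenerate saddle of even index therefore attracts an open set of initial data, although no fixed antisymmetric correction can stabilize it. For scalar players, the secant error at which this starts is exactly $2/\tau$. After an arbitrarily $C^2$-small change of the potential, it happens even when the method is initialized with the exact Hessian. An example with three players shows that spiralling runs can violate the determinant law.

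## 1. Introduction

A game usually has stationary points that are not equilibria, so a method for computing equilibria should also be judged by the points it avoids. In optimization, gradient descent with a small stepsize avoids strict saddles from almost every initial point [7, 10]. In games, gradient play can converge to non-Nash points that are linearly stable for the gradient flow [9], and a fixed preconditioner can change which equilibria are stable [8].

Symplectic Gradient Adjustment (SGA) corrects the game gradient with the antisymmetric part of the game Hessian [1]. In potential games it coincides with gradient descent, and so avoids strict saddles. Vater, Foglia, Colao and Borzì [16] replaced the exact correction by one built from Broyden's update [2], with exact or random initial matrices. Foglia, Colao and Borzì [3] extended this method to $h$ players under the name MultiLRSGA, and limited-memory versions appear in [4, 5]. These works prove local convergence to a stable Nash equilibrium. We know of no result that describes the other possible limits.

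The analysis in [3, 16] compares the iteration with a map in which the correction is frozen. This suggests that MultiLRSGA avoids strict saddles of a potential, since a saddle is unstable for every frozen antisymmetric correction. We show that it does not. The secant matrix reacts to each turn of the step direction, and this reaction is of the same order as the instability of the saddle.

Our main result, Theorem 1, characterizes the nondegenerate stationary points that are reached along a direction with positive probability. It applies to any number of players, any strategy dimensions and any $\tau>0$. For potential games with scalar players, Theorem 2 gives the exact size of the secant error needed to reach a saddle in this way. Theorem 3 shows that the method can generate this error by itself from an exact initialization, however small $\tau$ is.

The mechanism is a form of Pyragas' delayed feedback control [11]. The determinant obstruction corresponds to Ushio's odd-number limitation [15], and time-varying gains are known to circumvent that limitation [12]. In control theory the gain is a design parameter. Here it is part of the evolving state, it also changes the system being controlled, and the iteration map has a singular derivative everywhere. Our avoidance argument follows the null-set strategy of [7, 10], once this singularity has been removed.

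Section 2 fixes the notation, and Section 3 identifies the feedback. Section 4 proves the three theorems. Section 5 gives two examples, and Section 6 states what remains open.

## 2. Problem setting and notation

There are $h\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ and has objective $f_i\in C^3(\mathbb R^d)$, where $d=\sum_i d_i$ and $w=(x_1,\dots,x_h)$. The player is *scalar* if $d_i=1$. A subscript $-i$ deletes the $i$th block of a vector. Norms are Euclidean or spectral.

The game gradient $F=(\nabla_{x_i}f_i)_{i=1}^h$ is assumed to be $L$-Lipschitz, and $H(w)=DF(w)$ is the game Hessian. We fix a zero $w^\star=0$ of $F$ at which $H:=H(0)$ is invertible, and put $S=\frac12(H+H^\top)$. The game is *potential* if $F=\nabla\Phi$.

Stack the secant matrices of the players into $M\in\mathbb R^{d\times d}$, and define
$$
\mathcal A(M)_{ii}=0,\qquad \mathcal A(M)_{ij}=\tfrac12(M_{ij}-M_{ji}^\top)\quad(i\neq j),\qquad B(M)=I-\tau\mathcal A(M).
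$$
Then $\mathcal A(M^\top)=-\mathcal A(M)$, $z^\top B(M)z=\|z\|^2$ and $\det B(M)>0$. The MultiLRSGA iteration of [3] is
$$
\begin{aligned}
s_k&=-\eta B(M^k)F(w^k),\qquad w^{k+1}=w^k+s_k,\\
M^{k+1}&=M^k+\frac{\big(F(w^{k+1})-F(w^k)-M^ks_k\big)s_k^\top}{\|s_k\|^2}.
\end{aligned}\tag{1}
$$
It stops if $F(w^k)=0$. The weight $\tau>0$ is fixed throughout.

**Definition.** An infinite run *converges directionally* to $w^\star$ if $M^k$ converges and, for some unit vector $v$,
$$
w^k=\rho_k(v+y_k),\qquad y_k\perp v,\quad y_k\to0,\quad \rho_k\to0,\quad \rho_{k+1}/\rho_k\to a\ne0 .
$$
We denote by $\mathcal D_\eta$ the set of initial data $(w^0,M^0)$ of such runs.

**Assumption 1.** For each player $i$ with $d_i\ge2$:

- (a) $F_{-i}(w)\ne0$ for almost every $w$;
- (b) the quadratic form $v\mapsto v_{-i}^\top(Hv)_{-i}$ is not identically zero.

Nothing is required of scalar players. Since $H$ is invertible, (a) holds for every real-analytic game. Condition (b) fails only if $H_{ji}=0$ for all $j\ne i$ and $(H_{jl})_{j,l\ne i}$ is antisymmetric. It therefore holds for every two-player game and every potential game.

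## 3. MultiLRSGA along a limiting direction

### 3.1 From directional convergence to rays

A *ray* is a pair $(v,M_\star)$ with $\|v\|=1$ such that
$$
M_\star v=Hv,\qquad B(M_\star)Hv=\lambda v\quad\text{for some }\lambda>0. \tag{2}
$$
Put $u=Hv$ and $\alpha=v^\top u=v^\top Sv$. Multiplying the second equation by $u^\top$ gives $\lambda\alpha=\|u\|^2$, so $\alpha>0$.

The limit $(v,\lim M^k)$ of a directionally convergent run is a ray, with $a=1-\eta\lambda$. Indeed, $s_k/\rho_k$ tends both to $(a-1)v$ and to $-\eta B(M_\star)Hv\neq0$, and $|a|\le1$ because $\rho_k\to0$. The first equation in (2) is the limit of the secant equation.

Given a ray, let $\Pi=I-vv^\top$ and define
$$
E=M_\star-H,\qquad Ke=\frac\tau\lambda\,\Pi\mathcal A(ev^\top)u,\qquad \Gamma=KE|_{v^\perp},\qquad G=\Pi B(M_\star)H|_{v^\perp}.
$$
We call $\Gamma$ the *gain* of the ray. Let $B_\perp=\Pi B(M_\star)|_{v^\perp}$, and let $\widehat H=(H-uv^\top H/\alpha)|_{v^\perp}$ be the Schur complement. By (2), $\Pi B(M_\star)u=0$, so $B(M_\star)H$ is block triangular on $\mathbb Rv\oplus v^\perp$. We obtain
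$$
G=B_\perp\widehat H,\qquad \widehat H^{-1}=\Pi H^{-1}|_{v^\perp},\qquad \lambda\det G=\det B(M_\star)\det H. \tag{3}
$$
In particular, $\det G$ has the sign of $\det H$.

Near the ray we use the coordinates $x=(\rho,y)$, where $w=\rho(v+y)$ and $y\perp v$. The function
$$
\varphi=F(w)/\rho=\int_0^1H(tw)\,dt\,(v+y)
$$
is $C^1$, also at $\rho=0$. Write $B(M)\varphi=\ell(v+\xi)$ with $\xi\perp v$. The step is $s=-\eta\rho\ell(v+\xi)$. With $\bar H=\int_0^1H(w+ts)\,dt$, iteration (1) becomes
$$
x^+=x+\eta g,\qquad M^+=M+r(v+\xi)^\top, \tag{4}
$$
where
$$
g=\Big(-\rho\ell,\ \frac{\ell(y-\xi)}{1-\eta\ell}\Big),\qquad r=\frac{(\bar H-M)(v+\xi)}{\|v+\xi\|^2}.
$$
If $\eta\lambda\ne1$, these functions are $C^1$ in $(x,M,\eta)$ near $p_\star=(0,M_\star)$, and they vanish at $p_\star$. For a variation at $p_\star$ with $\delta\rho=0$ and $\delta M=ev^\top$, differentiation gives
$$
\delta\xi=\lambda^{-1}G\,\delta y-Ke,\qquad \delta r=-e-E\,\delta\xi. \tag{5}
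$$

### 3.2 Construction of rays with a prescribed gain

We first describe how a rank-one change of $M$ acts on the step.

**Lemma 1.** *Let $v,u\in\mathbb R^d$ satisfy $v^\top u\ne0$, and $v_{-i}^\top u_{-i}\ne0$ whenever $d_i\ge2$. Then the map $Te=\mathcal A(ev^\top)u$ has kernel $\mathbb Rv$ and range $u^\perp$.*

*Proof.* Blockwise,
$$
2(Te)_i=(v_{-i}^\top u_{-i})\,e_i-(e_{-i}^\top u_{-i})\,v_i ,
$$
so $Tv=0$. Suppose $Te=0$. If $v_{-i}^\top u_{-i}\neq0$, then $e_i$ is a multiple of $v_i$. Otherwise $d_i=1$ and $v_i\ne0$, and the same is true. Hence $2(Te)_i=(v^\top u)e_i-(e^\top u)v_i$ for every $i$, which gives $e\in\mathbb Rv$. By antisymmetry the range lies in $u^\perp$, and it has dimension $d-1$. ∎

Call a unit vector $v$ *admissible* if $v^\top Sv>0$ and Lemma 1 applies to $(v,Hv)$.

**Lemma 2.** *For every admissible $v$ and every linear map $\Gamma$ of $v^\perp$, there is a ray $(v,H+E)$ with gain $\Gamma$. The matrix $E$ depends continuously on $(v,\Gamma)$.*

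*Proof.* Put $u=Hv$ and $\lambda=\|u\|^2/\alpha$. The maps $T:v^\perp\to u^\perp$ and $\Pi:u^\perp\to v^\perp$ are bijective, so $K_0=K|_{v^\perp}$ is invertible. Set
$$
E=K_0^{-1}\Gamma\Pi+vq^\top,\qquad q\perp v.
$$
Then $Ev=0$, and $KE|_{v^\perp}=\Gamma$ because $Kv=0$. Since $\mathcal A(vq^\top)u=-Tq$, the second equation in (2) reads
$$
\tau Tq=\lambda v-B(H+K_0^{-1}\Gamma\Pi)u .
$$
The right side is orthogonal to $u$, so this determines a unique $q$. ∎

When all players are scalar, $\mathcal A(M)=\frac12(M-M^\top)$ and
$$
K=\frac{c\tau}2\,\Pi,\qquad c=\frac{\alpha^2}{\|u\|^2}\in(0,1]. \tag{6}
$$
If also $H$ is symmetric and $v$ is an eigenvector, the construction gives $E=\frac2\tau\Gamma\Pi$.

### 3.3 Interpretation

Along the variations in (5), the linearization of (4) is
$$
y^+=(y-\eta\lambda\xi)/a,\qquad e^+=-E\xi,\qquad \xi=\lambda^{-1}Gy-Ke. \tag{7}
$$
For the transverse displacement $z_k=a^ky_k$, this says
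$$
z_{k+1}=z_k-\eta Gz_k+a\Gamma(z_k-z_{k-1}).
$$
Freezing the correction at its limit would delete the last term. That term is a delayed feedback, or a momentum with a matrix coefficient, and by Lemma 2 the coefficient is arbitrary. The characteristic polynomial is
$$
\chi(Z)=\det\big[(Z-1)(ZI-a\Gamma)+\eta ZG\big]. \tag{8}
$$

## 4. Attraction and avoidance analysis

### 4.1 Attracting rays

Rays come in continuous families, so we cannot expect convergence to a prescribed ray. We bound the length of the orbit instead.

**Proposition 1.** *Suppose that the gain of a ray has spectral radius less than $1$, and that all eigenvalues of $(I-\Gamma)^{-1}G$ have real part greater than $\lambda$. For each neighbourhood $\mathcal V$ of $p_\star$, there are an open neighbourhood $\mathcal U$ of $p_\star$ and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, each run starting in $\mathcal U\cap\{\rho>0\}$ stays in $\mathcal V$ and converges directionally, with $\rho_k$ decreasing.*

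*Proof.* Let $g_k,r_k$ be the values of $g,r$ along the orbit, and put $\Delta_k=\eta\|g_k\|+\|r_k\|$. Suppose that $\eta\le\delta$ and that two consecutive states lie in the $\delta$-ball around $p_\star$. By (4), (5) and the mean value theorem,
$$
\begin{aligned}
r_{k+1}&=EKr_k+\eta Qg_k+o(1)\Delta_k,\\
g_{k+1}&=g_k+\eta Pg_k+Rr_k+o(1)\Delta_k .
\end{aligned}
$$
Here $o(1)\to0$ uniformly as $\delta\to0$, and
$$
P=\begin{pmatrix}-\lambda&0\\ *&\lambda I-G\end{pmatrix},\qquad Q=\begin{pmatrix}*&-\lambda^{-1}EG\end{pmatrix},\qquad R=\begin{pmatrix}0\\ \lambda K\end{pmatrix}.
$$
The matrix $EK$ has the same nonzero eigenvalues as $\Gamma$. Set $\tilde g_k=g_k+R(I-EK)^{-1}r_k$. Then
$$
\tilde g_{k+1}=(I+\eta P_1)\tilde g_k+o(1)\Delta_k,
$$
where
$$
P_1=P+R(I-EK)^{-1}Q=\begin{pmatrix}-\lambda&0\\ *&\lambda I-(I-\Gamma)^{-1}G\end{pmatrix}.
$$
The eigenvalues of $P_1$ have negative real part. Choose norms, independent of $\eta$, in which $\|I+\eta P_1\|'\le1-c_1\eta$ for small $\eta$ and $\|EK\|''\le1-c_1$, with $c_1>0$. Put $\mathcal L_k=\|\tilde g_k\|'+\gamma\|r_k\|''$. Taking first $\gamma>0$ and then $\delta$ small, we obtain
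$$
\mathcal L_{k+1}\le\mathcal L_k-c_2\Delta_k,
$$
with $c_2>0$ independent of $\eta$.

One step moves the state by $O(\Delta_k)$, and $\Delta_k=O(\mathcal L_k)$. Also $\mathcal L_0\to0$, uniformly in $\eta$, as the initial state tends to $p_\star$. By induction, an orbit starting close enough to $p_\star$ stays in the ball and has total length $O(\mathcal L_0)$. It therefore stays in $\mathcal V$ and converges. Since $\ell_k$ stays near $\lambda$, the ratios $\rho_{k+1}/\rho_k=1-\eta\ell_k$ and their limit lie in $(0,1)$. The limiting direction is that of $v+\lim y_k$. ∎

### 4.2 The key lemma: from unstable rays to null sets

The usual avoidance proof needs an iteration map whose derivative is invertible almost everywhere. This fails for (1). Indeed, consider
$$
\mathcal X=\big\{(w,s,N):\ F(w)\ne0,\ \ s^\top F(w)=-\eta\|F(w)\|^2,\ \ Ns=F(w+s)-F(w)\big\}.
$$
For each $w$ the vectors $s$ form an affine hyperplane, and for each $(w,s)$ the matrices $N$ form an affine space. Thus $\mathcal X$ is a manifold of dimension $d^2+d-1$, one less than that of the state space. A step of (1) factors through $\mathcal X$ as $\iota\circ\Psi$, where
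$$
\Psi(w,M)=(w,s,M^+),\qquad \iota(w,s,N)=(w+s,N).
$$
We work instead with $\Theta=\Psi\circ\iota$, defined on the part of $\mathcal X$ where $F(w+s)\ne0$.

**Lemma 3.** *Let Assumption 1(a) hold and let $\eta L<1$. Then the preimages under $\Psi$ and $\Theta$ of null subsets of $\mathcal X$ are null.*

*Proof.* It suffices to show that both $C^1$ maps are submersions almost everywhere.

A vector in $\ker D\Psi$ has $\delta w=0$, $\delta s=0$ and $\delta M(I-ss^\top/\|s\|^2)=0$. Thus $\delta M=es^\top$ with $\mathcal A(es^\top)F(w)=0$. If Lemma 1 applies to $(s,F(w))$, then
$$
\ker D\Psi=\mathbb R\,(0,ss^\top), \tag{9}
$$
and $\Psi$ is a submersion. Now $s_{-i}^\top F_{-i}(w)$ is affine in $M$, and equals $-\eta\|F_{-i}(w)\|^2$ when $M$ is symmetric. Hence Lemma 1 applies almost everywhere.

For $\Theta$, put $w'=w+s$ and $n=F(w)-H(w)^\top(s+2\eta F(w))$. A vector with $\delta w'=0$ is tangent to $\mathcal X$ exactly when
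$$
n^\top\delta s=0,\qquad \delta N\,s+(N-H(w))\,\delta s=0. \tag{10}
$$
For fixed $w$, the quantity $n^\top s$ is a polynomial in $s$. It is negative at $s=-\eta F(w)$, because $\eta L<1$. So it is nonzero for almost every $(w,s)$. At such points $(w,s)\mapsto w'$ is a submersion, since its kernel has dimension $d-1$. Consequently, for almost every $(w,s)$ we also have $F_{-i}(w')\ne0$ whenever $d_i\geq2$.

Fix such a pair with $F(w')\ne0$, and let $N$ vary in its affine fibre. The next step $s'=-\eta B(N)F(w')$ is affine in $N$. Any matrix can be moved into the fibre by adding a symmetric matrix. Hence, by Lemma 1 for the pair $(F(w'),F(w'))$, the vector $s'$ ranges over the whole hyperplane $-\eta F(w')+F(w')^\perp$. This hyperplane misses the origin. So for almost every $N$ we have $s^\top s'\ne0$, and Lemma 1 applies to $(s',F(w'))$.

For these $N$, (9) shows that a vector in $\ker D\Theta$ has $\delta w'=0$ and $\delta N=\kappa s's'^\top$ for a scalar $\kappa$. By (10),
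$$
\begin{pmatrix}N-H(w)&(s^\top s')s'\\ n^\top&0\end{pmatrix}\begin{pmatrix}\delta s\\ \kappa\end{pmatrix}=0 .
$$
The determinant of this system is a polynomial on the fibre. Replacing $N$ by $N+t(I-ss^\top/\|s\|^2)$ preserves both the fibre and $s'$. The coefficient of $t^{d-1}$ in the determinant is then
$$
-(s^\top s')^2\,(n^\top s)/\|s\|^2\ne0 .
$$
The polynomial is thus not identically zero. By Fubini's theorem, $D\Theta$ is invertible almost everywhere. ∎

We use the following form of the centre-stable manifold theorem ([6, Theorem 5.1], as stated in [10, Theorem 5]). If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a suitable neighbourhood form a null set. The map need not be invertible.

**Proposition 2.** *Let Assumption 1(a) hold and let $\eta L<1$. The initial data in $\mathcal D_\eta$ whose limit ray has a root of (8) with $|Z|>1$ form a null set.*

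*Proof.* Take such a ray and root, and a nonzero vector $y$ in the kernel of the matrix in (8). Put $\xi=(1-Z)y/(\eta\lambda)$ and $e=-(a/Z)E\xi$. Then $(y,e)$ is an eigenvector of (7) with eigenvalue $Z/a$. Its modulus exceeds $1$, since $0<|a|\le1$.

Near the ray, $(\rho,y,\xi,N\Pi)$ are coordinates on $\mathcal X$. The remaining quantities are recovered from
$$
\ell=\frac{\|\varphi\|^2}{\varphi^\top(v+\xi)},\qquad Nv=\bar H(v+\xi)-N\xi .
$$
These formulas and (4) extend $\iota$ and $\Psi$ as $C^1$ maps across $\rho=0$. The point $\Psi(p_\star)$ is fixed by $\Theta$. Since $D\Psi\,D\iota$ and $D\iota\,D\Psi$ have the same nonzero eigenvalues, the centre-stable manifold theorem applies there.

Every run whose limit ray is close enough to $(v,M_\star)$ eventually stays in the resulting neighbourhood. Its initial datum then lies in the preimage of a null set under some $\Theta^j\circ\Psi$, and this preimage is null by Lemma 3. Finally, the rays under consideration form a subset of a Euclidean space, so countably many such neighbourhoods cover them. ∎

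### 4.3 The determinant law

The two propositions lead to the main result.

**Theorem 1 (Determinant law).** *Let Assumption 1 hold and let $\tau>0$.*

1. *If $\det H>0$ and $S$ has a positive eigenvalue, there are a nonempty open set $\mathcal O$ and $\eta_0>0$ such that $\mathcal O\subset\mathcal D_\eta$ for every $\eta\in(0,\eta_0)$.*
2. *Otherwise, $\mathcal D_\eta$ has Lebesgue measure zero for every $\eta\in(0,1/L)$.*

*Proof.* For part 1, Assumption 1(b) shows that the admissible vectors form a nonempty open subset of the sphere. For admissible $v$, let $G_0(v)$ be the matrix $G$ of the ray with gain $I$. By (3), $\det G_0(v)>0$.

We claim that every nonempty open set of admissible vectors contains a $v$ for which $G_0(v)$ is not a negative multiple of $I$. For $d=2$ this follows from the determinant. Let $d\ge3$, and suppose that $G_0(v)=-\gamma(v)I$ with $\gamma(v)>0$ throughout the set. By (3),
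$$
z^\top H^{-1}z=-\|z\|^2/\gamma(v)\qquad(z\perp v).
$$
Any two hyperplanes share a nonzero vector, so $\gamma$ is constant. This quadratic identity then holds on infinitely many hyperplanes, hence on $\mathbb R^d$. At $z=Hv$ its left side is $\alpha>0$, a contradiction.

Fix such a $v$. Sourour's theorem [13] states that a nonscalar invertible matrix over a field is a product of two matrices with any prescribed eigenvalues in that field, provided that the product of all these eigenvalues is its determinant. Hence
$$
G_0(v)=DC,
$$
where the real matrices $D$ and $C$ have positive eigenvalues. If $G_0(v)$ is a positive multiple of $I$, take $D=I$.

By Lemma 2 there is a ray with gain $\Gamma=I-\epsilon D$. For small $\epsilon>0$ this gain has spectral radius less than $1$, and
$$
(I-\Gamma)^{-1}G=\epsilon^{-1}\big(C+o(1)\big).
$$
Since $\lambda$ depends only on $v$, Proposition 1 applies.

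For part 2, if $S$ has no positive eigenvalue, there are no rays. If $\det H<0$, then every limit ray has $\chi(1)=\eta^{d-1}\det G<0$. The monic polynomial $\chi$ then has a real root greater than $1$, and Proposition 2 applies. ∎

The set $\mathcal O$ does not depend on $\eta$. For any initialization with a positive density, the probability of converging to $w^\star$ therefore stays bounded away from zero as $\eta\to0$.

**Corollary 1.** *Consider a potential game that is real-analytic or has only scalar players. For small $\eta$, a nondegenerate critical point with indefinite Hessian is a directional limit from a set of positive measure if and only if its Hessian has an even number of negative eigenvalues.*

For instance, the saddle of $x_1^2-x_2^2-\dots-x_h^2$ is such a limit exactly when the number of players is odd. At that point all players but one are at a strict maximum of their own objective.

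### 4.4 The sharp size of the secant error

In the rest of this section all players are scalar and $F=\nabla\Phi$. The exact antisymmetric correction is then zero.

**Theorem 2 (Sharp threshold).** *Let $H$ be indefinite.*

1. *For every $\theta<2$ and all sufficiently small $\eta$, the initial data in $\mathcal D_\eta$ with $\tau\|\lim M^k-H\|\le\theta$ form a null set.*
2. *If $\det H>0$, then for every $\varepsilon>0$ one can choose $\mathcal O$ and $\eta_0$ in Theorem 1 so that all runs from $\mathcal O$ satisfy*
$$
\tau\|M^k-H\|<2+\varepsilon,\qquad \|\mathcal A(M^k)\|<\varepsilon\qquad(k\ge0).
$$

*Proof.* For part 1, take a ray with $\tau\|E\|\le\theta$ and put $X=\frac\tau2\Pi E|_{v^\perp}$. Then $\|X\|<1$ and $B_\perp=I-X+X^\top$, while $\Gamma=cX$ by (6). For $z\ne0$,
$$
2z^\top B_\perp(I-X^\top)z=\|z-X^\top z\|^2+\|Xz-X^\top z\|^2+\|z\|^2-\|Xz\|^2>0 .
$$
A convex combination with $z^\top B_\perp z=\|z\|^2$ gives $z^\top B_\perp(I-cX^\top)z>0$. By congruence, $W=(I-\Gamma)^{-1}B_\perp$ has positive definite symmetric part.

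The symmetric invertible matrix $\widehat H$ has a negative eigenvalue, because $z^\top\widehat Hz=\min_t(z+tv)^\top H(z+tv)$. Along $\dot z=-W\widehat Hz$ we have
$$
\tfrac{d}{dt}\,z^\top\widehat Hz=-2(\widehat Hz)^\top W\widehat Hz\le-c_3|z^\top\widehat Hz|
$$
for some $c_3>0$. Some solution therefore grows exponentially. Thus $\det[\zeta(I-\Gamma)+G]$ has a root with positive real part.

This polynomial is the limit of $\eta^{1-d}\chi(1+\eta\zeta)$ as $\eta\to0$. The rays with $\tau\|E\|\le\theta$ form a compact set. By Hurwitz's theorem, for all small $\eta$ each of them has a root of $\chi$ with real part greater than $1$. Proposition 2 gives the claim.

For part 2, let $v_0$ be a unit eigenvector of $H$ with positive eigenvalue. The ray with direction $v_0$ and gain $I$ has $E=\frac2\tau\Pi$ and $\mathcal A(M_\star)=0$. In the proof of Theorem 1 we may take $v$ arbitrarily close to $v_0$ and $\epsilon$ arbitrarily small. The bounds follow from the continuity in Lemma 2, by choosing $\mathcal V$ small in Proposition 1. ∎

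If $\Phi$ is quadratic, $\|M^k-H\|$ is nonincreasing, so the bound in part 1 can be imposed on $M^0$. Part 2 shows that the error of the correction, which is the quantity estimated in the key lemma of [3], can be arbitrarily small at every step of a run that is attracted to a saddle.

### 4.5 Exact initialization

One might hope to stay below the threshold by starting from the exact Hessian and taking $\tau$ small. However, small oscillations of the gradient can build up the required error.

**Theorem 3 (Exact initialization).** *Suppose that $H$ is indefinite, has positive determinant and at least three distinct eigenvalues, and has an eigenvalue $\lambda\in(0,2/\tau)$. There is $\eta_0>0$ such that for all $\eta\in(0,\eta_0)$ and $\varepsilon>0$ there is a $C^3$ potential $\widetilde\Phi$ with the following properties.*

1. *It equals $\Phi$ for $\|w\|\ge\varepsilon$, has the same gradient and Hessian at $0$, and satisfies $\sup\|\nabla^2\widetilde\Phi-\nabla^2\Phi\|<\varepsilon$.*
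2. *MultiLRSGA for $\widetilde\Phi$, with $M^0=\nabla^2\widetilde\Phi(w^0)$, converges to the saddle $0$ for all $w^0$ in a nonempty open set.*

*Proof.* After rescaling $\Phi$, $M$ and $\eta$, we may assume that $\tau=2$ and $\lambda<1$. For scalar players the method commutes with orthogonal changes of variables, so we may take $H=\lambda\oplus H_\perp$. By a cutoff we make $\Phi$ quadratic near $0$, at an arbitrarily small cost in $C^2$.

Let $v$ be the first coordinate vector. Then $G_0(v)=H_\perp$ is nonscalar. The proof of Theorem 1 gives a gain $\Gamma$, as close to $I$ as we like, such that Proposition 1 applies to
$$
M_\star=\lambda\oplus(H_\perp+\Gamma)
$$
in the quadratic game. Let $\mathcal U$ be the resulting neighbourhood, which is independent of $\eta$. We steer a run from $M^0=H$ into $\mathcal U$.

*Step 1: a periodic pattern.* There is a sequence $\zeta_k\in\mathbb R^{d-1}$ of some period $n_0$, with $\zeta_0=0$, such that
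$$
\sum_{k<n_0}(\zeta_k-\zeta_{k+1})\zeta_k^\top=\Gamma. \tag{11}
$$
Indeed, a loop $0,z,z',0$ contributes $zz^\top+z'z'^\top-z'z^\top$. For each $i\neq j$, use the loop with $z=|\Gamma_{ij}|^{1/2}e_j$ and $z'=-\operatorname{sgn}(\Gamma_{ij})|\Gamma_{ij}|^{1/2}e_i$, where $e_i,e_j$ are coordinate vectors. What remains of $\Gamma$ is diagonal, and it is positive since $\Gamma$ is near $I$. Loops with $z'=0$ supply it.

*Step 2: the secant matrices.* Let $0<t\le\eta$ with $t^{-2}$ an integer, and put $n=n_0t^{-2}$. We seek a run of the form
$$
w^k=\rho_k\begin{pmatrix}1\\y_k\end{pmatrix},\qquad F_k=\lambda\rho_k\begin{pmatrix}1\\ \phi_k\end{pmatrix},\qquad M^k=\begin{pmatrix}\lambda&0\\m_k&Y_k\end{pmatrix},
$$
where $F_k$ is the gradient to be prescribed at $w^k$. Put
$$
B_k=I-Y_k+Y_k^\top,\qquad \sigma_k=1+m_k^\top\phi_k,\qquad \ell_k=\lambda\sigma_k,\qquad \xi_k=(B_k\phi_k-m_k)/\sigma_k .
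$$
The step is $-\eta\ell_k\rho_k(1,\xi_k)$. Broyden's update holds exactly when
$$
\begin{aligned}
Y_{k+1}&=Y_k+(m_{k+1}-m_k)\xi_k^\top,\\
(1-\eta\ell_k)\phi_{k+1}&=\phi_k-\eta\sigma_k(m_{k+1}+Y_{k+1}\xi_k).
\end{aligned}\tag{12}
$$
Start from $m_0=\phi_0=0$ and $Y_0=H_\perp$, and define the sequences by (12) and
$$
m_{k+1}=B_k\phi_k-t\zeta_{k+1}.
$$

Choose $C_Y$, independent of $t$, so that
$$
\Big\|H_\perp+t^2\sum_{j<k}(\zeta_j-\zeta_{j+1})\zeta_j^\top\Big\|\le C_Y-1\qquad(k\le n).
$$
Put $C_0=(1+C_Y)(1+\max_k\|\zeta_k\|)$. For small $\eta$ we prove by induction that
$$
\|Y_k\|\le C_Y,\qquad \|\phi_k\|\le\frac{2C_0t}{1-\lambda},\qquad \|\xi_k-t\zeta_k\|\le t\qquad(k\le n). \tag{13}
$$
All implied constants below are independent of $\eta$, $t$ and $k$.

Assume (13) up to index $k$. Then $m_k,m_{k+1}=O(t)$, $\sigma_k=1+O(t^2)$ and $Y_{k+1}-Y_k=O(t^2)$. By (12),
$$
\phi_{k+1}=\big(I+\eta(\lambda I-B_k)\big)\phi_k+\eta(t\zeta_{k+1}-Y_k\xi_k)+O(\eta^2t).
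$$
The symmetric part of $B_k$ is $I$, so
$$
\|\phi_{k+1}\|\le\big(1-\eta(1-\lambda)\big)\|\phi_k\|+\eta C_0t+O(\eta^2t).
$$
This gives the second bound in (13). Also $\phi_{k+1}-\phi_k=O(\eta t)$, and therefore
$$
\sigma_{k+1}\xi_{k+1}=B_{k+1}\phi_{k+1}-B_k\phi_k+t\zeta_{k+1}=t\zeta_{k+1}+O(\eta t).
$$
This gives the third bound, in the stronger form $\xi_j=t\zeta_j+O(\eta t)$ for $j\le k+1$. Finally, $m_{j+1}-m_j=\sigma_j\xi_j-t\zeta_{j+1}$, so
$$
Y_{j+1}-Y_j=t^2(\zeta_j-\zeta_{j+1})\zeta_j^\top+O(\eta t^2)\qquad(j\le k).
$$
The errors sum to $O(\eta)$, which gives the first bound. By (11),
$$
M^n=M_\star+O(\eta). \tag{14}
$$

*Step 3: the potential.* Take $\rho_0>0$ small and put $\rho_{k+1}=(1-\eta\ell_k)\rho_k$. Define the $y_k$ backwards by
$$
y_n=0,\qquad y_k=(1-\eta\ell_k)y_{k+1}+\eta\ell_k\xi_k .
$$
Then $w^{k+1}-w^k$ is the required step. These are convex combinations, so $y_k=O(t)$ and $b_k:=F_k-Hw^k=O(t\rho_k)$.

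The closed balls with centres $w^k$ and radii $R_k=\eta\lambda\rho_k/8$, $k<n$, are disjoint and lie in $\{\rho>\rho_n\}$. For small $\rho_0$ they also lie in the region where $\Phi$ is quadratic. Let $\vartheta$ be smooth, supported in the unit ball and equal to $1$ near $0$. Set
$$
\widetilde\Phi(w)=\Phi(w)+\sum_{k<n}\vartheta\Big(\frac{w-w^k}{R_k}\Big)\,b_k^\top(w-w^k).
$$
The added term has Hessian $O(t/\eta)$. Moreover $\nabla^2\widetilde\Phi(w^0)=H$, and $\nabla\widetilde\Phi(w^k)=F_k$ for $k<n$.

The exactly initialized run therefore visits $w^0,\dots,w^n$. At $w^n$ the gradient is $Hw^n$ instead of $F_n$, which changes $M^n$ by $\|b_n\|/\|s_{n-1}\|=O(t/\eta)$. By (14), the state at time $n$ lies in $\mathcal U$ if first $\eta$, and then $t$ and $\rho_0$, are small. From then on $\rho_k$ decreases, so the run sees only the quadratic potential and converges to $0$. By continuity of the first $n$ steps, the same holds for all nearby $w^0$. ∎

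For this same potential, gradient descent and SGA avoid the saddle from almost every initial point whenever $\eta(L+\varepsilon)<1$ [7]. The perturbation depends on $\eta$ and is not claimed to be small in $C^3$.

## 5. Examples

### 5.1 An explicit attracting saddle

Take three scalar players, $\tau=1$, $\Phi=\frac12(x_1^2-x_2^2-9x_3^2)$, $v=(1,0,0)$ and
$$
M_\star=\begin{pmatrix}1&0&0\\0&1.1&-0.2\\0&0.2&-7.3\end{pmatrix}.
$$
This is a ray with $\lambda=1$ and
$$
\Gamma=\begin{pmatrix}1.05&-0.1\\0.1&0.85\end{pmatrix},\quad G=\begin{pmatrix}-1&-1.8\\0.2&-9\end{pmatrix},\quad (I-\Gamma)^{-1}G=\begin{pmatrix}-68&252\\-44&108\end{pmatrix}.
$$
Both eigenvalues of $G$ are negative, so the frozen map has two unstable directions. However, $\Gamma$ has the double eigenvalue $0.95$, and the last matrix has eigenvalues $20\pm i\sqrt{3344}$. Proposition 1 applies.

### 5.2 A spiral that violates the determinant law

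The restriction to directional convergence in part 2 of Theorem 1 cannot be dropped. Take $\tau=1$ and
$$
f_1=\tfrac\beta2x_1^2-x_1x_2,\qquad f_2=x_1x_2-x_2^2,\qquad f_3=-\tfrac\mu2x_3^2 .
$$
For small $\beta,\mu>0$ we have $\det H=-\mu(1-2\beta)<0$. The third player does not interact with the others and is at a strict maximum.

**Proposition 3.** *For every small $\mu>0$ there is $\beta_0>0$ such that, whenever $0<2\eta<\beta<\beta_0$, there is a nonempty open set of initial data from which $w^k\to0$ and $M^k$ converges.*

*Proof.* Write $w=(x,y)$ with $x\in\mathbb R^2$. Let $H_0$ be the upper left $2\times2$ block of $H$, let $J$ be the counterclockwise rotation by $\pi/2$, and put
$$
\Lambda=(I-J)H_0=\begin{pmatrix}1+\beta&-3\\1-\beta&-1\end{pmatrix}.
$$
The eigenvalues of $I-\eta\Lambda$ are nonreal, with squared modulus $1-\eta\beta+\eta^2(2-4\beta)<1$.

The error $E=M-H$ obeys $E^+=E(I-ss^\top/\|s\|^2)$. Denote its first two columns by $\binom UZ$, where $Z$ is a row, and its last column by $q$. There are reference runs with $y=0$, $U=0$, $Z=0$, $q=q_\star:=(0,0,-2)^\top$ and $x^+=(I-\eta\Lambda)x$.

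*Step 1: linearization.* Write $-\Lambda x=\sigma\hat s$ with $\sigma>0$ and $\|\hat s\|=1$. Let $\theta$ be the clockwise angle from $\hat s$ to $\hat s^+$. The equations linearized in $(y,U,Z)$ are
$$
y^+=y+\eta\Delta,\qquad U^+=U(I-\hat s\hat s^\top),\qquad Z^+=Z(I-\hat s\hat s^\top)+\frac{2\Delta}\sigma\hat s^\top,
$$
where $\Delta=\mu y+\frac12ZH_0x$. Since $\Lambda$ has no real eigenvector, $U$ contracts uniformly over any two steps.

Put $z=\frac14Z\hat s$ and $p=\frac14ZJ\hat s$. From $H_0x=-\frac\sigma2(I+J)\hat s$ we get $\Delta=\mu y-\sigma(z+p)$ and
$$
z^+=\frac{\Delta}{2\sigma}\cos\theta-p\sin\theta,\qquad p^+=p\cos\theta+\frac\Delta{2\sigma}\sin\theta .
$$
For $\beta=0$, the velocity $V=-\Lambda x$ of the flow $\dot x=-\Lambda x$ conserves $V_1^2-2V_1V_2+3V_2^2$. We scale $x$ so that this quantity is initially $1$. Then $V$ turns clockwise with angular speed $\sigma^{-2}$, and $\sigma=\|V\|$ is not constant.

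The defect $\omega=z-\frac13(\mu y/\sigma-p)$ satisfies
$$
\omega^+=-\tfrac12\omega+O(\eta)\|(y,p,\omega)\|,
$$
and $(y,p)$ changes by $O(\eta)\|(y,p,\omega)\|$ in one step. Fix a time $t_0$. For bounded initial values and $k\le t_0/\eta$, the solution stays bounded and $\omega_k=O(2^{-k}+\eta)$. As $\beta,\eta\to0$, the recursion for $(y,p)$ is thus an Euler scheme with total error $o(1)$. Written in terms of the clockwise angle $\psi$ of $V$, its limit is the periodic system
$$
\frac{dy}{d\psi}=\tfrac23\sigma^2(\mu y-\sigma p),\qquad \frac{dp}{d\psi}=\tfrac13\Big(\frac{\mu y}\sigma-p\Big). \tag{15}
$$

*Step 2: stability.* For $\mu=0$, the Floquet multipliers of (15) are $1$ and $e^{-2\pi/3}$ (see [14, Section 3.6] for Floquet theory). For small $\mu$, the Floquet solution of the first multiplier has $y=1+O(\mu)$ and $p=\mu p_1+O(\mu^2)$ over one period, where
$$
p_1(\psi)=\int_0^\infty\frac{e^{-r/3}}{3\,\sigma(\psi-r)}\,dr .
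$$
That multiplier is
$$
1+\frac{2\mu}3\int_0^{2\pi}(\sigma^2-\sigma^3p_1)\,d\psi+O(\mu^2).
$$
By the arithmetic-geometric mean inequality, $\sigma^3/\tilde\sigma\ge\frac32\sigma^2-\frac12\tilde\sigma^2$, with equality only if $\tilde\sigma=\sigma$. Taking $\tilde\sigma=\sigma(\psi-r)$ and integrating gives $\int\sigma^3p_1>\int\sigma^2$. Hence (15) is exponentially stable for small $\mu>0$.

Fix such a $\mu$, and take $t_0$ to be a large multiple of the period. By Step 1, for small $\beta$ and $\eta$ the norm of $(y/\|x\|,Z)$ is halved in $\lfloor t_0/\eta\rfloor$ steps, uniformly in the initial direction of $x$.

*Step 3: the nonlinear iteration.* For $q$ near $q_\star$, we seek a row vector $c\in\mathbb R^{1\times 2}$ such that the plane $y=cx$ is invariant when $E=q(-c,1)$. The condition is
$$
(-c,1)\,B(H+E)H\binom Ic=0 .
$$
It holds at $(c,q)=(0,q_\star)$, where its derivative in $c$ is $c\mapsto-c(\Lambda+H_0+\mu I)$. This derivative is invertible for small $\mu$ and $\beta$, because $\Lambda+H_0=(2I-J)H_0$. The implicit function theorem gives a smooth solution $c(q)$. The error $E$ vanishes on this plane, so it is constant along runs in the plane.

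Put
$$
\nu=\Big(\frac{y-c(q)x}{\|x\|},\ E\binom I{c(q)}\Big).
$$
Then $(x/\|x\|,\nu,q)$ are smooth coordinates for the state, up to positive scaling of $w$. The set $\{\nu=0\}$ is invariant, with $q$ constant along its orbits. Hence $\nu^+=\mathcal N\nu$ and $\|q^+-q\|=O(\|\nu\|)$, where the matrix $\mathcal N$ depends continuously on the state.

At $(\nu,q)=(0,q_\star)$ the increment of $q$ is of second order, so $\mathcal N$ is there the linearization of Step 1. Near this circle of states, some fixed number of steps therefore halves both $\|\nu\|$ and $\|x\|$. The increments of $q$ are summable, so orbits that start close enough stay close. Along them $w^k\to0$ and $M^k$ converges. ∎

## 6. Conclusion

Along a limiting direction, the secant correction of MultiLRSGA acts as a delayed feedback whose gain can be any matrix. The points that can be reached in this way with positive probability are those with $\det H>0$ and at least one direction of positive curvature. They need not be Nash equilibria, and they need not be stable for any frozen correction. In potential games with scalar players, the critical secant error is $2/\tau$, and exact initialization does not prevent the method from reaching it.

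We have not classified runs that spiral, that converge superlinearly, or whose matrices fail to converge. Proposition 3 shows that spirals reach further points. It remains open whether a saddle of odd index in a potential game can attract a set of positive measure, and whether the limited-memory methods of [4, 5] obey a similar law.
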